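\documentclass[preprint]{elsarticle}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1.4in]{geometry}

\newcommand{\fA}{\mathfrak{A}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Proof of the \textsc{ExpTime} Bound for the Ackermann Fragment \\ with One Leading Existential Quantifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Jaakkola's theorem that satisfiability of relational $\exists\forall\exists^*$ sentences with equality is in \textsc{ExpTime}. The algorithm is a plain elimination procedure, and its soundness is proved by defining a finite model in a single step.
\end{abstract}

\maketitle

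\section{Introduction}

The classical decision problem asks which classes of first-order sentences admit an algorithm for satisfiability, and at what cost. For classes defined by quantifier prefixes the border of decidability is known; the monograph \cite{borger97} gives a full account.

On the decidable side lies the Ackermann fragment $[\exists^*\forall\exists^*]_{=}$, which consists of the relational prenex sentences, possibly with equality, that have at most one universal quantifier. Without equality its satisfiability problem is in \textsc{ExpTime}, even if function symbols are added \cite{gradel90}. With equality it is \textsc{NExpTime}-complete, by work of Kolaitis and Vardi \cite{kolaitis90}. Jaakkola \cite{jaakkola21} pointed out that two leading existential quantifiers suffice for this lower bound, and showed that with only one the problem is in \textsc{ExpTime}. The purpose of this note is to give a simpler proof of the latter result, which we state with explicit bounds. The vocabulary is part of the input and arities are unrestricted.

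\begin{theorem}\label{thm:main}
Over relational vocabularies, satisfiability for $[\exists\forall\exists^*]_{=}$ is in \textsc{ExpTime}. More precisely, the satisfiability of such a sentence $\varphi$ can be decided in deterministic time $2^{O(|\varphi|\log|\varphi|)}$, and if $\varphi$ is satisfiable, then it has a model with $2^{O(|\varphi|\log|\varphi|)}$ elements.
\end{theorem}

F\"urer \cite{furer81} established \textsc{ExpTime}-hardness for the equality-free subclass $[\forall\exists^2]$. As in \cite{jaakkola21}, the two bounds together settle the complexity.

\begin{corollary}
Over relational vocabularies, satisfiability for $[\exists\forall\exists^*]_{=}$ is \textsc{ExpTime}-complete.
\end{corollary}

The only earlier proof of the upper bound that we know of is the one in \cite{jaakkola21}. It uses an alternating polynomial space procedure with an exponential counter, which passes a $1$-type and a profile of a pair of elements from each round to the next. A positional winning strategy for the procedure is then turned into an infinite chain of partially specified structures, whose union is a model. We keep three ideas from that proof: the $1$-type of the distinguished element is fixed in advance, a witness need not describe a whole structure but only a few atoms, and successive witnesses need only be consistent with each other.

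The simplification comes from writing all witnesses over one small set of names. Two witnesses can then be compared directly, as propositional valuations. Moreover, the pairs consisting of a witness and a name can serve as the elements of a model, and any conflict in this model would project to a conflict between two valuations that are known to agree. Thus the model is defined outright, with no induction and no limit. We need no alternation, counters, strategies or profiles, no preprocessing of the quantifier-free part, and no separate case for one-element models.

The general techniques are borrowed from modal and guarded logics. Elimination procedures go back to Pratt \cite{pratt79}. Closed sets of types serve as certificates of satisfiability in \cite{gradel99}, and a bounded pool of reusable names is a standard device for encoding tree-like models; see \cite{gradelwalukiewicz99}. Keeping a model finite by letting each element remember only a little about its origin is in the spirit of Rosati's finite chase \cite{rosati06} and the covers of B\'ar\'any, Gottlob and Otto \cite{barany14}. The finite model property of the Ackermann fragment is itself well known \cite{borger97}. None of these results is used in the proof of Theorem~\ref{thm:main}.

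\section{Preliminaries}

As in \cite{jaakkola21}, a vocabulary $\tau$ consists of relation symbols of positive arity, so there are no constants or function symbols. The domain of a structure $\fA$ is written $A$, and the length of a formula $\varphi$ is written $|\varphi|$.

A \emph{fact} over a set $X$ is an expression $R(a_1,\dots,a_k)$, where $R\in\tau$ has arity $k$ and $a_1,\dots,a_k\in X$. Equalities are not facts. Functions are applied to tuples and to facts entry by entry. A \emph{valuation} assigns truth values to some set of facts. Two valuations \emph{agree} if they coincide wherever both are defined. A \emph{$1$-type} is a valuation of the facts over $\{0\}$. Each relation symbol contributes exactly one such fact, so there are $2^{|\tau|}$ $1$-types.

Let $\psi(\bar x)$ be quantifier-free and let $\bar u$ be a tuple of the same length as $\bar x$. We write $\psi[\bar u]$ for the result of substituting $\bar u$ for $\bar x$ and replacing each equality $u=v$ by \emph{true} if $u$ and $v$ are identical, and by \emph{false} otherwise. This is a propositional formula whose variables are facts.

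Suppose that $f$ maps the set of entries of $\bar u$ injectively into a structure $\fA$, and that $\nu$ gives each fact $\alpha$ of $\psi[\bar u]$ the truth value of $f(\alpha)$ in $\fA$. Since an injection preserves equalities and inequalities,
\begin{equation}\label{eq:transfer}
\nu \text{ satisfies } \psi[\bar u] \quad\Longleftrightarrow\quad \fA\models\psi(f(\bar u)).
\end{equation}

\section{Proof of the upper bound}

After adding vacuous quantifiers if necessary, the input has the form
\[
\varphi=\exists z\,\forall x\,\exists y_1\dots\exists y_n\;\psi(z,x,y_1,\dots,y_n)
\]
with $\psi$ quantifier-free. Let $\tau$ be its vocabulary, and let $U=\{0,1,\dots,2n+1\}$. We call the members of $U$ \emph{names}. The name $0$ will always stand for the value of $z$.

\begin{definition}
Let $\pi$ be a $1$-type and let $u\in U$. A \emph{$\pi$-witness for $u$} is a pair $w=(\bar u,\nu)$, where
\begin{enumerate}
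\item $\bar u=(0,u,u_1,\dots,u_n)$ is a tuple of names, not necessarily distinct, and
\item $\nu$ is a valuation of the facts occurring in $\psi[\bar u]$ which satisfies $\psi[\bar u]$ and agrees with $\pi$.
\end{enumerate}
We write $U_w$ for the set of entries of $\bar u$. Two witnesses \emph{agree} if their valuations do. A set $W$ of $\pi$-witnesses is \emph{closed} if for all $w\in W$ and $v\in U_w$ it contains a witness for $v$ that agrees with $w$.
\end{definition}

The procedure \textbf{Eliminate} carries out the following steps for each $1$-type $\pi$, and rejects if no $\pi$ leads to acceptance.
\begin{enumerate}
\item Let $W$ be the set of all $\pi$-witnesses.
\item While there are $w\in W$ and $v\in U_w$ such that no witness for $v$ in $W$ agrees with $w$, delete $w$ from $W$.
\item If $W\neq\emptyset$, then \textbf{accept}.
\end{enumerate}

The set left after Step 2 is closed. It also contains every closed set of $\pi$-witnesses, because no member of a closed set can be deleted while that whole set is still present. So \textbf{Eliminate} accepts exactly when, for some $\pi$, there is a nonempty closed set of $\pi$-witnesses.

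For each $\pi$, Step 1 inspects at most $N=(2n+2)^{n+1}2^{|\psi|}$ pairs $(\bar u,\nu)$. Step 2 makes at most $N$ deletions, and each test of its condition compares at most $N^2$ pairs of witnesses. The total time is polynomial in $2^{|\tau|}N|\varphi|$, and hence is $2^{O(|\varphi|\log|\varphi|)}$. Theorem~\ref{thm:main} therefore follows from the next two lemmas.

\begin{lemma}\label{lem:complete}
If $\varphi$ has a model, then for some $1$-type $\pi$ there is a nonempty closed set of $\pi$-witnesses.
\end{lemma}

\begin{proof}
Suppose that $\fA\models\forall x\,\exists\bar y\;\psi(c,x,\bar y)$, and let $\pi$ give each fact $R(0,\dots,0)$ the truth value of $R(c,\dots,c)$ in $\fA$. A \emph{realization} of a witness $w=(\bar u,\nu)$ is an injection $f\colon U_w\to A$ with $f(0)=c$ such that $\nu$ gives each fact $\alpha$ of $\psi[\bar u]$ the truth value of $f(\alpha)$ in $\fA$. Let $W$ be the set of $\pi$-witnesses that have a realization.

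Let $f$ be a realization of $w\in W$, and let $v\in U_w$. Pick $b_1,\dots,b_n\in A$ with $\fA\models\psi(c,f(v),b_1,\dots,b_n)$. As $|U_w|\le n+2$, at least $n$ names are unused, so $f$ extends to an injection $g$ from a subset of $U$ into $A$ whose range contains $b_1,\dots,b_n$. Put
\[
\bar v=(0,v,g^{-1}(b_1),\dots,g^{-1}(b_n)),
\]
and give each fact $\alpha$ of $\psi[\bar v]$ the truth value of $g(\alpha)$ in $\fA$. By \eqref{eq:transfer} and $g(0)=c$, this defines a $\pi$-witness for $v$. It lies in $W$, being realized by a restriction of $g$. It agrees with $w$, since both valuations are read off from $\fA$ through $g$. Thus $W$ is closed.

The same construction, started from $f=\{0\mapsto c\}$ and $v=0$, shows that $W\ne\emptyset$.
\end{proof}

\begin{lemma}\label{lem:sound}
If $W$ is a nonempty closed set of $\pi$-witnesses, then $\varphi$ has a model with at most $1+(n+1)|W|$ elements.
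\end{lemma}

\begin{proof}
The domain is
\[
A=\{0\}\cup\{(w,u)\mid w\in W,\ u\in U_w\setminus\{0\}\},
\]
which obeys the stated bound. Let $p\colon A\to U$ be the projection given by $p(0)=0$ and $p(w,u)=u$.

For each $a\in A$ choose a witness $w_a\in W$ for the name $p(a)$, in such a way that $w_a$ agrees with $w$ whenever $a=(w,u)$. This is possible because $W$ is closed; for $a=0$, apply closure to any member of $W$ and the name $0$. Define $f_a\colon U_{w_a}\to A$ by
\[
f_a(v)=\begin{cases}
0 & \text{if } v=0,\\
a & \text{if } v=p(a),\\
(w_a,v) & \text{otherwise.}
\end{cases}
\]
The first two cases overlap only when $a=0$, and then they coincide. In every case $p(f_a(v))=v$, so $f_a$ is injective.

Define a structure $\fA$ on $A$ as follows: whenever $w_a$ gives a truth value to a fact $\alpha$, give that value to $f_a(\alpha)$, and make all remaining facts false. We must check that no fact receives two different values. Suppose that $w_a$ gives a value to $\alpha$, that $w_b$ gives a value to $\beta$, and that $f_a(\alpha)=f_b(\beta)$. Applying $p$ yields $\alpha=\beta$. If $\alpha$ is a fact over $\{0\}$, then both values equal $\pi(\alpha)$. Otherwise $\alpha$ has an argument $v\neq0$, and
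\[
f_a(v)=f_b(v)\in\{a,(w_a,v)\}\cap\{b,(w_b,v)\}.
\]
If $a=b$ or $(w_a,v)=(w_b,v)$, then $w_a=w_b$. If $a=(w_b,v)$ or $b=(w_a,v)$, then one of $w_a$ and $w_b$ was chosen to agree with the other. Either way the two values are equal, so $\fA$ is well defined.

Finally, let $a\in A$ and write $w_a=(\bar u,\nu)$. By \eqref{eq:transfer} we have $\fA\models\psi(f_a(\bar u))$, and the tuple $f_a(\bar u)$ begins with $0,a$. Hence $\fA\models\forall x\,\exists\bar y\;\psi(0,x,\bar y)$.
\end{proof}

The restriction to one leading existential quantifier is what keeps the number of choices for $\pi$ small. With two distinguished elements, $\pi$ would have to be a valuation of the facts over $\{0,1\}$. A single symbol of arity $k$ gives $2^k$ such facts, so the outer loop of \textbf{Eliminate} could have doubly exponentially many rounds. This is the same obstacle that appears in \cite{jaakkola21} as a shortage of space.

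\section{Conclusions}

We have shown that a relational sentence of $[\exists\forall\exists^*]_{=}$ is satisfiable exactly when, for some $1$-type $\pi$, it has a nonempty closed set of $\pi$-witnesses. The largest closed set can be computed by elimination in exponential time, which gives the upper bound of \cite{jaakkola21}. Since the model in Lemma~\ref{lem:sound} is finite, the same procedure also decides finite satisfiability for this class.

\begin{thebibliography}{10}

\bibitem{barany14}
V.~B\'ar\'any, G.~Gottlob, and M.~Otto.
Querying the guarded fragment.
\emph{Logical Methods in Computer Science}, 10(2), 2014. arXiv:1309.5822.

\bibitem{borger97}
E.~B\"orger, E.~Gr\"adel, and Y.~Gurevich.
\emph{The Classical Decision Problem}.
Perspectives in Mathematical Logic. Springer, 1997.

\bibitem{furer81}
M.~F\"urer.
Alternation and the Ackermann case of the decision problem.
\emph{L'Enseignement Math\'ematique}, 27:137--162, 1981.

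\bibitem{gradel90}
E.~Gr\"adel.
Satisfiability of formulae with one $\forall$ is decidable in exponential time.
\emph{Archive for Mathematical Logic}, 29:265--276, 1990.

\bibitem{gradel99}
E.~Gr\"adel.
On the restraining power of guards.
\emph{Journal of Symbolic Logic}, 64(4):1719--1742, 1999.

\bibitem{gradelwalukiewicz99}
E.~Gr\"adel and I.~Walukiewicz.
Guarded fixed point logic.
In \emph{Proceedings of LICS 1999}, pages 45--54, 1999.

\bibitem{jaakkola21}
R.~Jaakkola.
Complexity of the Ackermann fragment with one leading existential quantifier.
arXiv:2111.05388, 2021.

\bibitem{kolaitis90}
P.~G. Kolaitis and M.~Y. Vardi.
0--1 laws and decision problems for fragments of second-order logic.
\emph{Information and Computation}, 87:302--338, 1990.

\bibitem{pratt79}
V.~R. Pratt.
Models of program logics.
In \emph{Proceedings of FOCS 1979}, pages 115--122, 1979.

\bibitem{rosati06}
R.~Rosati.
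On the decidability and finite controllability of query processing in databases with incomplete information.
In \emph{Proceedings of PODS 2006}, pages 356--365, 2006.

\end{thebibliography}

\end{document}
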